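# Optimal multiplication counts of nonexpansive splitting operators for hierarchical convex optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—To minimize a second criterion over the minimizers of $f+g\circ A$, the hybrid steepest descent method needs a nonexpansive operator whose fixed points encode these minimizers. Yamagishi and Yamada found such an operator for the standard inner product. It multiplies by $A$ or $A^*$ three times, whereas Condat's operator, whose inner product depends on $A$, does so twice. We ask whether the third multiplication can be avoided, and what can be gained from further ones.**

**We answer both questions, for $\|A\|_{\rm op}\le1$, among operators built from proximity operators, multiplications and linear combinations with fixed coefficients, with any finite number of auxiliary variables. If the operator has a fixed point exactly when a primal-dual solution exists, then nonexpansiveness in any norm independent of $A$ requires three multiplications. If its fixed points encode the primal-dual solutions one-to-one, then a step of length $\gamma$ that is nonexpansive in the standard inner product costs exactly $\lceil\gamma\rceil+2$ multiplications, except for $\gamma=4,6,8,\dots$, where it costs $\gamma+3$. The optimal operators are explicit. For large $\gamma$, their step length per multiplication is almost twice that of the best construction known to us.**

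## I. INTRODUCTION

In hierarchical convex optimization, a second stage criterion is minimized over the solution set of a first stage convex problem. The hybrid steepest descent method [3], [4] does this by alternating a gradient step with a nonexpansive operator that encodes the first stage solutions. The gradient must be taken in the inner product for which the operator is nonexpansive.

This requirement matters when the first stage criterion is $f+g\circ A$. The primal-dual operator of Chambolle and Pock [5] and Condat [6] uses two *multiplications*, by which we mean applications of $A$ or $A^*$ to a vector. Its inner product depends on $A$, and the gradient step then involves a linear inversion [7]. Yamagishi and Yamada [1], [2] removed the inversion with an operator that is nonexpansive in the standard inner product. The operator of Latafat, Freris and Patrinos [8] has the same property [9]. Both use three multiplications. A plain fixed point iteration can reuse one of the three products, but the gradient step of the hybrid method changes the vector to which that product refers.

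In this paper, we determine how many multiplications the standard inner product requires. We adapt Ryu's model of splitting operators [10]: the operator is evaluated by a fixed list of proximal steps, multiplications and linear combinations. Earlier lower bounds in such models concern the number of stored variables [10]–[13], and oracle lower bounds such as [14] concern the total work needed for a given accuracy. We know of no earlier lower bound on the multiplications inside one nonexpansive operator.

Let $\|A\|_{\rm op}\le1$, and call the geometric mean $\gamma$ of the primal and dual step sizes the *step length*. First, we construct operators with $m$ multiplications and step length $m-2$ that are nonexpansive in the standard inner product (Theorem 1). Powers of the operator in [8] reach only $(m-1)/2$. Second, we prove that $\gamma\le m-2$ whenever the fixed points encode the primal-dual solutions one-to-one and the norm is independent of $A$. We also find the exact cost of every step length in the standard inner product (Theorem 2). In particular, the three multiplications of [1] are optimal in this model. Third, we apply the new operators to hierarchical problems with a smooth, strongly convex second stage (Theorem 3). Section IV treats inner products that depend on $A$, time-varying problems and adaptive coefficients.

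**Notation:** $\mathcal X$ and $\mathcal K$ are real Hilbert spaces. Their products carry the *standard* inner product, the sum of those of the factors, unless stated otherwise. $\Gamma_0(\mathcal X)$ is the class of proper lower semicontinuous convex functions on $\mathcal X$, $f^*$ is the conjugate of $f$, $\mathrm{prox}_f=(I+\partial f)^{-1}$, and $\iota_C$ is the indicator function of $C$. Auxiliary facts and all proofs are in the Appendix.

## II. HYBRID STEEPEST DESCENT METHOD

**Fact 1** ([3, Theorem 3.3, for one operator])**.** *Let $T$ be a nonexpansive operator on a real Hilbert space with $\mathrm{Fix}(T)\ne\varnothing$. Let $\Upsilon$ be a convex function with a Lipschitzian, strongly monotone gradient. If $\lambda_k\ge0$, $\lambda_k\to0$, $\sum_k\lambda_k=\infty$ and $\sum_k|\lambda_k-\lambda_{k+1}|<\infty$, then every sequence*

$$s_{k+1}=Ts_k-\lambda_{k+1}\nabla\Upsilon(Ts_k)\tag{1}$$

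*converges strongly to the minimizer of $\Upsilon$ over $\mathrm{Fix}(T)$.*

Throughout, $f\in\Gamma_0(\mathcal X)$, $g\in\Gamma_0(\mathcal K)$, and $A\colon\mathcal X\to\mathcal K$ is linear with

$$\|A\|_{\rm op}\le1.$$

Any other known bound on $\|A\|_{\rm op}$ can be absorbed into $g$ by scaling. The first stage solution set is $\mathcal S_1:=\operatorname{argmin}(f+g\circ A)$.

Put $h(\nu):=g^*(-\nu)$, so that $\mathrm{prox}_h(w)=w+\mathrm{prox}_g(-w)$. The set of primal-dual solutions is

$$\mathcal Z:=\{(x,\nu)\in\mathcal X\times\mathcal K\mid A^*\nu\in\partial f(x),\ -Ax\in\partial h(\nu)\}.$$

It is nonempty if $\mathcal S_1\neq\varnothing$ and $0\in\mathrm{sri}(\mathrm{dom}\,g-A\,\mathrm{dom}\,f)$. When nonempty, it equals $\mathcal S_1\times\mathcal S_1^*$, where $\mathcal S_1^*$ is the dual solution set [15, Theorems 15.23 and 19.1].

On $\mathcal D:=\mathrm{dom}\,f\times\mathrm{dom}\,h$, define the Lagrangian and the gap by

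$$\mathcal L(x,\nu):=f(x)-\langle Ax,\nu\rangle-h(\nu),\qquad G\big((x,\nu),(x',\nu')\big):=\mathcal L(x,\nu')-\mathcal L(x',\nu).$$

The gap is convex in its first argument, and $G(s,s)=0$. A point $s\in\mathcal D$ lies in $\mathcal Z$ exactly when $G(s,\cdot)\le0$.

## III. PROPOSED METHOD

Fix an integer $n\ge1$ and set

$$(\varphi_j,B_j):=\begin{cases}(h,-A),&j\text{ odd},\\(f,A^*),&j\text{ even},\end{cases}\qquad r_j:=\begin{cases}1,&j=1\text{ or }j=n+1,\\2,&2\le j\le n.\end{cases}$$

Given $s=(x,\nu)$, start from $w_{-1}:=\nu$ and $w_0:=x$, and compute

$$\begin{cases}p_j=\mathrm{prox}_{\varphi_j}(w_{j-2}+B_jw_{j-1}),\quad w_j=w_{j-2}+r_j(p_j-w_{j-2})&(1\le j\le n+1),\\ w_{n+2}=w_n+B_n(w_{n+1}-w_{n-1}).\end{cases}\tag{2}$$

One of $w_{n+1},w_{n+2}$ lies in $\mathcal X$ and the other in $\mathcal K$. Together they form the point $\mathcal T_ns\in\mathcal X\times\mathcal K$. One evaluation takes $n+2$ multiplications.

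The weights $r_j$ sum to $n$ over the even indices, and also over the odd indices. Hence

$$\bar s:=\Big(\frac1n\sum_{j\text{ even}}r_jp_j,\ \frac1n\sum_{j\text{ odd}}r_jp_j\Big)\in\mathcal D.\tag{3}$$

**Theorem 1.** *(a) $\mathcal T_n$ is nonexpansive in the standard inner product of $\mathcal X\times\mathcal K$.*

*(b) If $n$ is odd or $n=2$, then $\mathrm{Fix}(\mathcal T_n)=\mathcal Z$.*

*(c) For all $s\in\mathcal X\times\mathcal K$ and $s'\in\mathcal D$,*

$$2n\,G(\bar s,s')\le\|s-s'\|^2-\|\mathcal T_ns-s'\|^2.$$

**Remark 1:** $\mathcal T_1$ is the operator of [8] with unit step sizes. For $g=\iota_{\{0\}}$ it reads $x^+=\mathrm{prox}_f(x-A^*Ax+A^*\nu)$, $\nu^+=\nu-Ax^+$, which is the operator of [1]. For larger $n$, (2) inserts reflections between the two proximal steps of $\mathcal T_1$. Two consecutive reflections form a Chambolle–Pock step with relaxation parameter 2, and for $f=h=0$ they reduce to the leapfrog integrator. The reflections need not be nonexpansive in the standard inner product, but their errors telescope and are cancelled by the two ends of (2).

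We now describe the operators with which $\mathcal T_n$ is to be compared. A *program* is a finite list of instructions that does not depend on $\mathcal X,\mathcal K,f,g,A$. Each of its vectors has type $\mathcal X$ or type $\mathcal K$. An instruction creates a vector from the inputs or from earlier vectors by one of the following operations:

- a linear combination of vectors of one type, with fixed real coefficients;
- $\mathrm{prox}_{tf}$ or $\mathrm{prox}_{tg}$, with a fixed $t>0$;
- a multiplication by $A$ or $A^*$.

A *scheme* is a program that evaluates an operator $\mathcal T$ of $\mathcal X^{d_1}\times\mathcal K^{d_2}$ into itself. We denote its number of multiplications by $m$. The numbers $d_1,d_2$ and the number of proximal steps are arbitrary. A scheme is

- *consistent* if, for all data, $\mathrm{Fix}(\mathcal T)\ne\varnothing\Leftrightarrow\mathcal Z\ne\varnothing$;
- *faithful* if a second program $\mathcal R$, whose cost is not counted, maps $\mathrm{Fix}(\mathcal T)$ bijectively onto $\mathcal Z$ for all data.

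Faithful schemes are consistent. Our lower bounds for schemes use only the scalar problems

$$\mathcal X=\mathcal K=\mathbb R,\qquad f(x)=cx,\qquad g=\iota_{\{b\}},\qquad A=a\in[-1,1],\tag{4}$$

for which $\mathcal Z=\{(x,\nu)\mid ax=b,\ a\nu=c\}$. Here $\mathrm{prox}_{tf}(x)=x-tc$ and $\mathrm{prox}_{tg}\equiv b$, so

$$\mathcal Ts=M(a)s+c\,u(a)+b\,v(a)\qquad(s\in V:=\mathbb R^{d_1+d_2})\tag{5}$$

with $M,u,v$ polynomial in $a$. We call the scheme *uniformly nonexpansive* if one norm on $V$ makes every $M(a)$, $a\in[-1,1]$, nonexpansive. Nonexpansiveness in the standard inner product for all data is a special case.

Step sizes can be read off when $a=0$. If the scheme is faithful and the powers of $M(0)$ are bounded, Lemma 3 gives nonzero constants $\tau,\sigma$ such that, for $a=0$,

$$\lim_{k\to\infty}\mathcal R(\mathcal T^ks)/k=(-\tau c,\ \sigma b).\tag{6}$$

The *step length* is $\gamma:=\sqrt{|\tau\sigma|}$, which does not depend on $\mathcal R$. For the operators of [5], [6], [8], $\tau$ and $\sigma$ are the usual primal and dual step sizes. For $a=0$ we have $\mathcal T_n(x,\nu)=(x-nc,\nu+nb)$. So the step length of $\mathcal T_n$ is $n$, the factor in Theorem 1(c).

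**Theorem 2.** *(a) Every consistent, uniformly nonexpansive scheme has $m\ge3$.*

*(b) Every faithful, uniformly nonexpansive scheme has $\gamma\le m-2$.*

*(c) Let $\gamma>0$. Among the faithful schemes of step length $\gamma$ that are nonexpansive in the standard inner product for all data, the least number of multiplications is*

$$m(\gamma)=\begin{cases}\gamma+3,&\gamma\in\{4,6,8,\dots\},\\ \lceil\gamma\rceil+2,&\text{otherwise}.\end{cases}$$

*It is attained on $\mathcal X\times\mathcal K$, with $\mathcal R=I$, by $(I+\gamma\mathcal T_{\gamma+1})/(\gamma+1)$ in the first case, and by*

$$(n-\gamma)\mathcal T_{n-1}+(1-n+\gamma)\mathcal T_n\qquad(n=\lceil\gamma\rceil,\ \mathcal T_0:=I)\tag{7}$$

*in the second.*

**Remark 2:** The lower bound in (c) holds for every inner product independent of $A$. The exceptional values arise because equality in (b) would force a Chebyshev polynomial to appear in the scheme, and one of its extrema would create a spurious fixed point.

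We return to the hierarchical problem. Let $\psi\colon\mathcal X\to\mathbb R$ be convex with a $\kappa$-Lipschitzian, $\eta$-strongly monotone gradient, where $\kappa\ge\eta>0$.

**Theorem 3.** *Suppose that $\mathcal Z\ne\varnothing$ and that $n$ is odd or $n=2$. Let $s_\star=(x_\star,\nu_\star)$, where $x_\star$ minimizes $\psi$ over $\mathcal S_1$ and $\nu_\star$ is the element of least norm in $\mathcal S_1^*$. Run (1) with*

$$T=\mathcal T_n,\qquad\Upsilon(x,\nu)=\psi(x)+\frac\eta2\|\nu\|^2,\qquad\lambda_k=\frac2{\eta(k+k_0)},\qquad k_0=\frac{2\kappa}\eta.$$

*(a) Both $s_k$ and the associated points $\bar s_k$ of (3) converge strongly to $s_\star$.*

*(b) With $\rho:=\max\{\|s_0-s_\star\|,\ \|\nabla\Upsilon(s_\star)\|/\eta\}$, we have*

$$G(\bar s_k,s')\le\frac{4(k_0+1)\,\rho\,(\rho+\|s'-s_\star\|)}{n\,(k+k_0+1)}\qquad(k\ge0,\ s'\in\mathcal D).$$

**Remark 3:** After $N=(n+2)(k+1)$ multiplications, the bound in (b) is at most $\frac{n+2}n\cdot\frac CN$, with $C$ independent of $n$. The factor $\frac{n+2}n$ decreases from 3 towards 1. This estimate concerns the first stage gap only. Note also that Theorem 2 restricts the operators that can be used in (1). It is not a lower bound for all algorithms for the hierarchical problem.

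## IV. DISCUSSIONS

### A. Earlier operators for the standard inner product

Latafat, Freris and Patrinos proved Fejér monotonicity of their iteration in a block diagonal metric for $\tau\sigma\|A\|_{\rm op}^2<1$ [8, Theorem II.5]. Fercoq showed that their operator is averaged [9, Lemma 2]. In its $k$-th power, $k-1$ products can be reused [8, Remark II.1]. This gives the following comparison.

| Operator | Space | Multiplications | Step length |
|---|---|---|---|
| [1], with $\mathcal A(x,y)=(Ax-y)/\sqrt2$ | $\mathcal X\times\mathcal K^2$ | $3$ | $1/\sqrt2$ |
| [8], [9] | $\mathcal X\times\mathcal K$ | $3$ | up to $1$ |
| $k$-th power of [8], [9] | $\mathcal X\times\mathcal K$ | $2k+1$ | up to $k$ |
| $\mathcal T_{2k-1}$ | $\mathcal X\times\mathcal K$ | $2k+1$ | $2k-1$ (optimal) |

### B. Condat's primal-dual splitting

If the norm may depend on $A$, the bound $m-2$ becomes $m$.

**Proposition 1.** *If a scheme is faithful and each $M(a)$, $a\in[-1,1]$, has bounded powers, then $\gamma\le m$.*

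For even $m$ this is sharp. Condat's operator, with both step sizes equal to $t<1$ and relaxation parameter $r\in(0,2)$, is averaged in an inner product that depends on $A$ [6]. Its $(m/2)$-th power therefore has the same fixed points, and its step length $rtm/2$ can be arbitrarily close to $m$. In this sense, independence of $A$ costs two multiplications.

Bounding a step size by a polynomial inequality is a classical idea for explicit time integrators [16], [17], and the proof of Proposition 1 follows that tradition. The additional loss of two in Theorem 2 comes from the first and the last multiplication of a program, which one block of $M(a)$ cannot use.

### C. Time-varying problems

Feng et al. [18] showed that the optimistic gradient and negative momentum methods diverge exponentially on a bilinear game of period two, while the extragradient method converges. With its past products stored, the proximal form of the optimistic gradient method is a faithful scheme with $m=2$. Its instability is an instance of a general phenomenon.

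**Proposition 2.** *Suppose that a scheme is faithful, $M(0)$ has bounded powers, and $\gamma>m-2$. Then some product $M(a_k)\cdots M(a_1)$ with $a_i\in[-1,1]$ has spectral radius greater than 1.*

Thus every such scheme diverges exponentially, from a suitable initial point, on a periodic sequence of problems (4) with $b=c=0$. The period may depend on the scheme. For $m\le2$, this holds however small the step length and however large the memory.

### D. Adaptive coefficients

A scheme cannot compute its coefficients from inner products. For operators on $\mathcal X\times\mathcal K$, three multiplications remain necessary even if arbitrary computations are allowed and only quasi-nonexpansiveness is required.

**Proposition 3.** *Let $\mathcal X=\mathcal K=\mathbb R^3$, $f=0$ and $g=\iota_{\{0\}}$, so that $\mathcal Z=\ker A\times\ker A^*$. Suppose that a deterministic procedure evaluates an operator $T_A$ on $\mathcal X\times\mathcal K$, and accesses $A$ only through at most two adaptively chosen multiplications. Then the following cannot hold for all $A$ with $\|A\|_{\rm op}\le1$:*

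$$\mathrm{Fix}(T_A)=\mathcal Z\quad\text{and}\quad\|T_As-z\|\le\|s-z\|\quad(s\in\mathcal X\times\mathcal K,\ z\in\mathcal Z).\tag{8}$$

## APPENDIX

### A. Selected facts on polynomials and matrices

**Fact 2** (Bernstein)**.** *(a) A real trigonometric polynomial $t$ of degree at most $n$ satisfies $\|t'\|_\infty\le n\|t\|_\infty$. For $n\ge1$, equality holds only if $t(\theta)=\alpha\cos(n\theta+\beta)$ [19, Chapter X].*

*(b) If a polynomial $q$ of degree at most $d$ satisfies $|q|\le C$ on $[-1,1]$, then $|q(iy)|\le C(y+\sqrt{1+y^2})^d$ for $y>0$ [20, Section 5.5].*

**Fact 3** ([21, Chapters I and II])**.** *If a matrix $M$ has bounded powers, then $\frac1k\sum_{j<k}M^j$ converges to the projection $P$ onto $\ker(I-M)$ along $\mathrm{ran}(I-M)$. Let $M(z)$ be a matrix polynomial with $M(0)=M$, and let $\mu$ be an eigenvalue of $PM'(0)|_{\mathrm{ran}P}$. Then $M(z)$ has an eigenvalue $1+\mu z+o(z)$ as $z\to0$ in $\mathbb C$.*

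**Fact 4** ([22], [23, Chapter 2])**.** *Let a compact set of linear maps of a finite dimensional real space have no nontrivial common invariant subspace. If all finite products of these maps have spectral radius at most 1, then one norm makes all the maps nonexpansive.*

### B. Proof of Theorem 1

Put $\delta_j:=p_j-w_{j-2}$ and $q_j:=B_jw_{j-1}-\delta_j$. Then (2) says that $q_j\in\partial\varphi_j(p_j)$ and that, for $1\le j\le n+1$,

$$\begin{gathered}p_j=w_{j-2}+\delta_j,\qquad w_j=w_{j-2}+r_j\delta_j,\qquad q_j=B_jw_{j-1}-\delta_j,\\ w_{n+2}=w_n+B_n\delta_{n+1}.\end{gathered}\tag{9}$$

**Lemma 1.** *Every solution of the linear relations (9) satisfies*

$$\|w_{-1}\|^2+\|w_0\|^2-\|w_{n+1}\|^2-\|w_{n+2}\|^2=2\sum_{j=1}^{n+1}r_j\langle p_j,q_j\rangle+\Delta,$$

*where $\Delta:=\|\delta_1\|^2+\|\delta_{n+1}\|^2-\|B_n\delta_{n+1}\|^2\ge0$.*

*Proof.* Expanding $\|w_j\|^2$ gives

$$\begin{aligned}\|w_{j-2}\|^2-\|w_j\|^2&=-2r_j\langle p_j,\delta_j\rangle+r_j(2-r_j)\|\delta_j\|^2\\&=2r_j\langle p_j,q_j\rangle-2r_j\langle p_j,B_jw_{j-1}\rangle+r_j(2-r_j)\|\delta_j\|^2.\end{aligned}\tag{10}$$

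Let $\beta_j:=\langle w_j,B_jw_{j-1}\rangle$. We have $r_jp_j=w_j+(r_j-1)w_{j-2}$ and $B_j^*=-B_{j-1}$. Hence $r_j\langle p_j,B_jw_{j-1}\rangle$ equals $\beta_j$ for $j\in\{1,n+1\}$, and $\beta_j-\beta_{j-1}$ for $2\le j\le n$. These terms sum to

$$\beta_n+\beta_{n+1}=\langle w_n,B_n(w_{n-1}-w_{n+1})\rangle=-\langle w_n,B_n\delta_{n+1}\rangle.$$

Summing (10) therefore yields

$$\|w_{-1}\|^2+\|w_0\|^2-\|w_n\|^2-\|w_{n+1}\|^2=2\sum_jr_j\langle p_j,q_j\rangle+2\langle w_n,B_n\delta_{n+1}\rangle+\|\delta_1\|^2+\|\delta_{n+1}\|^2.$$

It remains to subtract $\|w_{n+2}\|^2-\|w_n\|^2=2\langle w_n,B_n\delta_{n+1}\rangle+\|B_n\delta_{n+1}\|^2$. Finally, $\Delta\ge0$ because $\|B_n\|_{\rm op}\le1$. ∎

*Proof of (a).* Apply Lemma 1 to the difference of two runs of (2). Every term of the sum is nonnegative because $\partial\varphi_j$ is monotone.

*Proof of (c).* Write $s'=(x',\nu')$, and let $s'_j$ be $x'$ for even $j$ and $\nu'$ for odd $j$. The choice $w_j=p_j=s_j'$, $\delta_j=0$, $q_j=B_js'_{j-1}$ solves (9). Subtract it from the run started at $s$. Lemma 1, the subgradient inequality and Jensen's inequality give

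$$\begin{aligned}\|s-s'\|^2-\|\mathcal T_ns-s'\|^2-\Delta&\ge2\sum_jr_j\big(\varphi_j(p_j)-\varphi_j(s'_j)-\langle p_j-s'_j,B_js'_{j-1}\rangle\big)\\&\ge2n\,G(\bar s,s'),\end{aligned}\tag{11}$$

where $\Delta$ belongs to the run started at $s$.

*Proof of (b).* If $s\in\mathcal Z$, induction gives $\delta_j=0$ for all $j$, so $\mathcal T_ns=\bar s=s$.

Conversely, let $\mathcal T_ns=s=(x,\nu)$. Taking $s'=\bar s$ in (11) gives $\Delta=0$. Thus $\delta_1=0$ and $\|B_n\delta_{n+1}\|=\|\delta_{n+1}\|$. The first equality gives $w_1=p_1=\nu$ and $-Ax=q_1\in\partial h(\nu)$.

Let $n$ be odd and $\delta:=\delta_{n+1}$. Since $I-A^*A$ is positive semidefinite, $\|A\delta\|=\|\delta\|$ implies $A^*A\delta=\delta$. Moreover, $p_{n+1}=w_{n+1}=x$ and $w_n-A\delta=w_{n+2}=\nu$. Hence

$$\partial f(x)\ni q_{n+1}=A^*(\nu+A\delta)-\delta=A^*\nu.$$

Let $n=2$. Then $w_3=\nu=w_1$, so $w_2=w_4=x$ and $\delta_2=0$. Hence $A^*\nu=q_2\in\partial f(x)$. ∎

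### C. Proof of Theorem 2

Split $V=V_{\mathcal X}\oplus V_{\mathcal K}$ according to type. Let $\Pi_{\mathcal X},\Pi_{\mathcal K}$ be the coordinate projections, and put $\Sigma:=\Pi_{\mathcal X}-\Pi_{\mathcal K}$. This divides $M(a)$ into four blocks.

**Lemma 2.** *(a) The diagonal blocks of $M$ are even in $a$ and the others are odd, that is, $\Sigma M(a)\Sigma=M(-a)$. Moreover, $u(0)\in V_{\mathcal X}$ and $v(0)\in V_{\mathcal K}$.*

*(b) If $m\ge2$, some block has degree at most $m-2$. If $m\le2$, some diagonal block is constant.*

*Proof.* Regard $c$ as an input of type $\mathcal X$ and $b$ as an input of type $\mathcal K$. A factor $a^d$ arises only along a chain of instructions, from an input to an output, that contains $d$ multiplications. These occur in program order, and they are exactly the instructions of the chain that change the type. This proves (a).

Let $m\ge2$. Take the input type that the first multiplication of the program does not accept, and the output type that the last multiplication does not produce. A chain between these types contains neither of the two multiplications. So this block has degree at most $m-2$.

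One diagonal block can be nonconstant only if some $A$ precedes some $A^*$, and the other only if some $A^*$ precedes some $A$. Both together require $m\ge3$. ∎

From now on the scheme is consistent and $M(0)$ has bounded powers. Let $P$ be the projection of Fact 3 for $M(0)$. It commutes with $\Sigma$, so its range splits as $E=E_{\mathcal X}\oplus E_{\mathcal K}$. For $a=0$ and $(b,c)\ne(0,0)$ we have $\mathcal Z=\varnothing$, so (5) has no fixed point. Hence

$$Pu(0)\in E_{\mathcal X}\setminus\{0\},\qquad Pv(0)\in E_{\mathcal K}\setminus\{0\}.\tag{12}$$

Define $Q(a):=PM(a)|_E$ and $J:=Q'(0)$. Note that $Q(0)=I$.

**Lemma 3.** *If the scheme is faithful, then $E_{\mathcal X}$ and $E_{\mathcal K}$ are lines. They have generators $e_{\mathcal X},e_{\mathcal K}$, and there are $\tau,\sigma\neq0$, such that (6) holds and*

$$Je_{\mathcal X}=-\sigma e_{\mathcal K},\qquad Je_{\mathcal K}=\tau e_{\mathcal X}.$$

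*In particular, $\tau\sigma=\det J$ does not depend on $\mathcal R$.*

*Proof.* On (4), $\mathcal Rs$ equals $R(a)s$ plus a term that is linear in $(b,c)$ and polynomial in $a$. The matrix $R(0)$ preserves types. Faithfulness for $a=b=c=0$ says that $R(0)$ maps $E$ bijectively onto $\mathbb R^2$. So $E_{\mathcal X},E_{\mathcal K}$ are spanned by vectors with $R(0)e_{\mathcal X}=(1,0)$ and $R(0)e_{\mathcal K}=(0,1)$.

By (12), $Pu(0)=-\tau e_{\mathcal X}$ and $Pv(0)=\sigma e_{\mathcal K}$ with $\tau,\sigma\ne0$. For $a=0$, Fact 3 gives $\mathcal T^ks/k\to P(cu(0)+bv(0))$, which proves (6).

Fix $b,c$ and put $z:=be_{\mathcal X}+ce_{\mathcal K}$. For $a\ne0$, faithfulness provides $s_a$ with

$$(I-M(a))s_a=cu(a)+bv(a),\qquad R(a)s_a=(b/a,c/a)+O(1).\tag{13}$$

The linear map $s\mapsto((I-M(a))s,R(a)s)$ is injective at $a=0$. It is therefore bounded below uniformly for small $a$. By (13), it sends $as_a-z$ to $O(a)$. Hence $as_a=z+O(a)$.

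Now apply $P$ to the first equation of (13). Since $P(I-M(a))=-aPM'(0)+O(a^2)$, the limit $a\to0$ gives $-Jz=-\tau ce_{\mathcal X}+\sigma be_{\mathcal K}$. ∎

**Lemma 4.** *Let the scheme be faithful, and let one norm on $E$ make every $Q(a)$, $a\in[-1,1]$, nonexpansive. Then $\gamma\le m-2$. If $\gamma=m-2\in\{4,6,\dots\}$, then $Q(a_*)e=e$ for some $a_*\in(0,1]$ and $e\in E\setminus\{0\}$.*

*Proof.* For every real $\theta$, the map $\exp(\theta J)=\lim_kQ(\theta/k)^k$ is nonexpansive. So is its inverse, and hence it is an isometry. Since $J^2=-\tau\sigma I$, this forces $\tau\sigma>0$.

Put $e_1:=e_{\mathcal X}/\|e_{\mathcal X}\|$ and $e_2:=Je_1/\gamma\in E_{\mathcal K}$. All the vectors

$$\exp(\theta J)e_1=\cos(\gamma\theta)e_1+\sin(\gamma\theta)e_2$$

have norm 1. Thus the norm on $E$ is Euclidean, with orthonormal basis $e_1,e_2$.

In this basis, each column of $Q(a)$ has length at most 1 for $a\in[-1,1]$. The diagonal entries are even and equal 1 at $a=0$. The other two entries are odd and equal $\pm\gamma a+O(a^3)$. Since $P$ preserves types, Lemma 2(b) gives an entry $Q_{ij}$ of degree at most $n:=\max\{m-2,0\}$. Then $t(\theta):=Q_{ij}(\sin\theta)$ is a trigonometric polynomial of degree at most $n$, with $\|t\|_\infty\le1$.

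If $i\ne j$, Fact 2(a) gives $\gamma=|t'(0)|\le n$.

If $i=j$, the bound on the column gives $t(\theta)^2\le1-\gamma^2\theta^2+O(\theta^4)$. On the other hand, $t(\theta)^2=1+t''(0)\theta^2+O(\theta^4)$. Therefore

$$\gamma^2\le|t''(0)|\le n\|t'\|_\infty\le n^2.\tag{14}$$

In both cases $0<\gamma\le n$, so $\gamma\le m-2$.

Suppose now that $\gamma=n\ge4$ is even. An odd polynomial of degree at most $n$ has degree at most $n-1$, so the case $i\ne j$ would give $\gamma\le n-1$. Hence $i=j$, and equality holds throughout (14). Fact 2(a) and $t(0)=1=\|t\|_\infty$ give $t(\theta)=\cos n\theta$. For $a_*:=\sin(2\pi/n)\in(0,1]$ we obtain $Q_{ii}(a_*)=1$. The bound on the column then gives $Q(a_*)e_i=e_i$. ∎

Now let the scheme be uniformly nonexpansive. Replace the norm by $(\|s\|^2+\|\Sigma s\|^2)^{1/2}$. By Lemma 2(a), every $M(a)$ remains nonexpansive. The maps $P,\Pi_{\mathcal X},\Pi_{\mathcal K}$ are nonexpansive for the new norm as well. If the original norm came from an inner product, so does the new one.

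*Proof of (a).* Suppose that $m\le2$. Let $Y\in\{\mathcal X,\mathcal K\}$ be a type whose diagonal block is constant, and put $L:=P\Pi_Y$. This is a nonexpansive projection onto $E_Y$. Lemma 2(a) and $PM(0)=P$ give

$$LM(a)+LM(-a)=2L.$$

Let $e$ be an extreme point of the unit ball of $E_Y$. If $\|s\|\le1$ and $Ls=e$, then the two points $LM(\pm a)s$ lie in that ball and have midpoint $e$. Both therefore equal $e$. By induction, $LM(a)^ke=e$ for all $k$.

Let $P_a$ be the projection of Fact 3 for $M(a)$, which is nonexpansive. Averaging gives $LP_ae=e$. The extreme points span $E_Y$, so $LP_a$ is the identity on $E_Y$.

Let $y:=u$ if $Y=\mathcal X$, and $y:=v$ otherwise. By (12), $e_0:=Py(0)\in E_Y\setminus\{0\}$. Write $y(0)=e_0+(I-M(0))z$ with $z\in V$. Then $y(a)=e_0+(I-M(a))z+O(a)$, and so

$$LP_ay(a)=e_0+O(a).$$

Thus $y(a)\notin\mathrm{ran}(I-M(a))$ for small $a\ne0$. For $(b,c)=(0,1)$ or $(1,0)$ respectively, (5) then has no fixed point, although $(b/a,c/a)\in\mathcal Z$. This contradicts consistency.

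*Proof of (b).* Every $Q(a)=PM(a)|_E$ is nonexpansive, so Lemma 4 applies.

*Proof of the lower bound in (c).* By (b), $m\ge\lceil\gamma\rceil+2$. Suppose that $\gamma=m-2\in\{4,6,\dots\}$, and take $a_*,e$ from Lemma 4. A nonexpansive projection in an inner product space is orthogonal. Hence

$$\|e\|=\|PM(a_*)e\|\le\|M(a_*)e\|\le\|e\|$$

implies $M(a_*)e=PM(a_*)e=e$. For $a=a_*$ and $b=c=0$, both $0$ and $e$ are then fixed points, while $\mathcal Z=\{(0,0)\}$. This contradicts faithfulness.

*Proof of attainment in (c).* The stated operators are nonexpansive by Theorem 1(a). For $a=0$ in (4), they translate by $(-\gamma c,\gamma b)$. If $\gamma$ is an integer or $\gamma<1$, their cost is clear, and their fixed point set is $\mathcal Z$ by Theorem 1(b).

It remains to treat the operator $\mathcal T$ in (7) with $n\ge2$ and $\alpha:=n-\gamma\in(0,1)$. In terms of the run of $\mathcal T_n$, the components of $\mathcal T_{n-1}s$ are $p_n$ and

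$$w_{n-1}+B_{n-1}\delta_n=w_{n-1}+\tfrac12(B_{n+1}w_n-B_{n-1}w_{n-2}).$$

Both products on the right already occur in (2), so $n+2$ multiplications suffice.

Clearly $\mathcal Z\subset\mathrm{Fix}(\mathcal T)$. Conversely, let $\mathcal Ts=s$. Let $\bar s^{(n-1)},\bar s^{(n)}$ be the points (3) for the two operators, and put

$$\tilde s:=\big(\alpha(n-1)\bar s^{(n-1)}+(1-\alpha)n\bar s^{(n)}\big)/\gamma\in\mathcal D.$$

Combine the two inequalities of Theorem 1(c), for $s'=\tilde s$, with weights $\alpha$ and $1-\alpha$. By convexity of $G(\cdot,\tilde s)$,

$$0=2\gamma G(\tilde s,\tilde s)\le\|s-\tilde s\|^2-\|\mathcal Ts-\tilde s\|^2-\alpha(1-\alpha)\|\mathcal T_ns-\mathcal T_{n-1}s\|^2.$$

Hence $\mathcal T_{n-1}s=\mathcal T_ns=s$. One of $n-1,n$ is odd, so $s\in\mathcal Z$. ∎

### D. Proof of Theorem 3

Fact 1 and Theorem 1 give $s_k\to s_\star$. The map $s\mapsto\bar s$ is continuous and fixes $s_\star$, which proves (a).

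Since $\lambda_k\le1/\kappa$, the gradient step $I-\lambda_k\nabla\Upsilon$ is $(1-\eta\lambda_k)$-Lipschitzian. Therefore

$$\|s_{k+1}-s_\star\|\le(1-\eta\lambda_{k+1})\|s_k-s_\star\|+\lambda_{k+1}\|\nabla\Upsilon(s_\star)\|.$$

By induction, $\|s_k-s_\star\|\le\rho$, and so $\|\nabla\Upsilon(\mathcal T_ns_k)\|\le\Lambda:=(\kappa+\eta)\rho$.

Put $C_0:=2(k_0+1)\rho\ge2\Lambda/\eta$ and $K:=k+k_0$. For $k\ge1$,

$$\begin{aligned}\|s_{k+1}-s_k\|&\le(1-\eta\lambda_{k+1})\|s_k-s_{k-1}\|+(\lambda_k-\lambda_{k+1})\Lambda\\&\le\frac{K-1}{K+1}\|s_k-s_{k-1}\|+\frac{C_0}{K(K+1)}.\end{aligned}$$

Since $\|s_1-s_0\|\le2\rho$, induction gives $\|s_{k+1}-s_k\|\le C_0/(K+1)$ for all $k\ge0$. Hence

$$\|s_k-\mathcal T_ns_k\|\le\|s_k-s_{k+1}\|+\lambda_{k+1}\Lambda\le\frac{2C_0}{K+1}.$$

Finally, Theorem 1(c) gives $nG(\bar s_k,s')\le\|s_k-\mathcal T_ns_k\|\,(\rho+\|s'-s_\star\|)$, which proves (b). ∎

### E. Proofs of the propositions

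*Proof of Proposition 1.* By Lemma 3 and Fact 3, $M(z)$ has eigenvalues $1\pm z\sqrt{-\tau\sigma}+o(z)$. Its spectral radius is at most 1 on $[-1,1]$, so $\tau\sigma>0$. Thus $M(iy)$ has an eigenvalue $1+\gamma y+o(y)$ as $y\downarrow0$.

The polynomial $\mathrm{tr}\,M(a)^k$ has degree at most $mk$ and is bounded by $\dim V$ on $[-1,1]$. The spectral radius of $M(iy)$ equals $\limsup_k|\mathrm{tr}\,M(iy)^k|^{1/k}$. By Fact 2(b), it is at most $(y+\sqrt{1+y^2})^m=1+my+O(y^2)$. Hence $\gamma\le m$. ∎

*Proof of Proposition 2.* Suppose that all the products have spectral radius at most 1. This remains true when $\Sigma$ is admitted as a factor, because by Lemma 2(a) the square of such a product is a product of matrices $M(a)$ or the identity.

Choose a maximal chain $\{0\}=W_0\subsetneq\dots\subsetneq W_l=V$ of subspaces invariant under $\Sigma$ and all $M(a)$. Each $W_j$ is also invariant under $P$ and $M'(0)$. Hence $W_j\cap E$ is invariant under $\Sigma$ and $J$. By Lemma 3, it is $\{0\}$ or $E$.

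Consequently, $E$ embeds into one of the quotients $W_j/W_{j-1}$. By Fact 4, one norm on this quotient makes the maps induced by all $M(a)$ nonexpansive, and hence also the map induced by $P$. Its restriction to $E$ makes every $Q(a)$ nonexpansive. Lemma 4 gives $\gamma\le m-2$, a contradiction. ∎

*Proof of Proposition 3.* Suppose that (8) always holds. Fix $s=(x,\nu)$ with unit vectors $x,\nu$, and run the procedure with $A=0$. Its output is $s$. Let $U\subset\mathcal X$ and $U'\subset\mathcal K$ be the spans of the vectors submitted to $A$ and $A^*$, so that $\dim U+\dim U'\le2$.

If $x\notin U$, choose unit vectors $y\perp U$ and $w\perp U'$ with $\langle y,x\rangle\ne0$. The matrix $A=wy^\top$ gives the same answers as $A=0$. Then $T_As=s$ although $Ax\neq0$, which is impossible. Hence $x\in U$, and likewise $\nu\in U'$. The two submitted vectors are thus nonzero multiples of $x$ and $\nu$. By symmetry, assume that the multiple of $x$ comes first.

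Choose unit vectors $y\perp x$ and $\nu'\perp\nu$. Put $w_\pm:=(\nu\pm\nu')/\sqrt2$ and $A_\pm:=w_\pm y^\top$. Since $A_\pm x=0$ and $A_\pm^*\nu=y/\sqrt2$, both matrices lead to the same output $s^+$.

Because $\mathcal Z$ is a subspace, (8) implies $s^+-s\perp\mathcal Z$ and $\|s^+\|\le\|s\|$. Applying the first property to both matrices gives

$$s^+-s\in\mathbb Ry\times(\mathbb Rw_+\cap\mathbb Rw_-)=\mathbb Ry\times\{0\}.$$

This subspace is orthogonal to $s$, so $\|s^+\|\le\|s\|$ forces $s^+=s$. But $A_\pm^*\nu\ne0$, which contradicts (8). ∎

## REFERENCES

[1] M. Yamagishi and I. Yamada. A nonexpansive operator for computationally efficient hierarchical convex optimization.

[2] M. Yamagishi and I. Yamada. Nonexpansiveness of a linearized augmented Lagrangian operator for hierarchical convex optimization. *Inverse Problems*, 33(4):044003, 2017.

[3] I. Yamada. The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. *Studies in Computational Mathematics*, 8:473–504, 2001.

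[4] I. Yamada, N. Ogura, and N. Shirakawa. A numerically robust hybrid steepest descent method for the convexly constrained generalized inverse problems. *Contemporary Mathematics*, 313:269–305, 2002.

[5] A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *Journal of Mathematical Imaging and Vision*, 40:120–145, 2011.

[6] L. Condat. A primal–dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. *Journal of Optimization Theory and Applications*, 158(2):460–479, 2013.

[7] S. Ono and I. Yamada. Hierarchical convex optimization with primal-dual splitting. *IEEE Transactions on Signal Processing*, 63(2), 2015.

[8] P. Latafat, N. M. Freris, and P. Patrinos. A new randomized block-coordinate primal-dual proximal algorithm for distributed optimization. arXiv:1706.02882.

[9] O. Fercoq. Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient. arXiv:2206.03041.

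[10] E. K. Ryu. Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. arXiv:1802.07534.

[11] Y. Malitsky and M. K. Tam. Resolvent splitting for sums of monotone operators with minimal lifting. arXiv:2108.02897.

[12] F. J. Aragón-Artacho, R. I. Boţ, and D. Torregrosa-Belén. A primal-dual splitting algorithm for composite monotone inclusions with minimal lifting. arXiv:2202.09665.

[13] M. Morin, S. Banert, and P. Giselsson. Frugal splitting operators: Representation, minimal lifting, and convergence. arXiv:2206.11177.

[14] Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. arXiv:1808.02901.

[15] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.

[16] R. Jeltsch and O. Nevanlinna. Stability of explicit time discretizations for solving initial value problems. *Numerische Mathematik*, 37:61–91, 1981.

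[17] I. P. E. Kinnmark and W. G. Gray. One step integration methods with maximum stability regions. *Mathematics and Computers in Simulation*, 26:87–92, 1984.

[18] Y. Feng, H. Fu, Q. Hu, P. Li, I. Panageas, B. Peng, and X. Wang. On the last-iterate convergence in time-varying zero-sum games: Extra gradient succeeds where optimism fails. arXiv:2310.02604.

[19] A. Zygmund. *Trigonometric Series*, volume II. Cambridge University Press, 1959.

[20] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[21] T. Kato. *Perturbation Theory for Linear Operators*. Springer, second edition, 1976.

[22] M. A. Berger and Y. Wang. Bounded semigroups of matrices. *Linear Algebra and its Applications*, 166:21–27, 1992.

[23] R. Jungers. *The Joint Spectral Radius: Theory and Applications*. Springer, 2009.
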